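# OPTIMAL EXPONENTIAL RATES FOR CONSENSUS WITH GAUSSIAN MEASUREMENT NOISE: LOWER BOUNDS AND MATCHING PROTOCOLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast agents can reach mean square consensus when they see their neighbors' states through independent Gaussian noises of variance $Q$. All causal protocols are allowed, with memory, a common clock, and knowledge of the graph, but without shared randomness. Suppose the limit must be within $\varepsilon$ of the initial average in root mean square, for every initial vector. Then on each strongly connected digraph the optimal exponential rate of convergence to the limit is exactly $2\rho(G)^2\varepsilon^2/Q$, where $\rho(G)$ solves a fixed point equation over cuts. In particular, all undirected trees have the same optimal rate. We then consider agreement on the values $0$ and $B$ with states confined to $[0,B]$. On trees of radius $R$, the optimal rate for this problem is asymptotic to $B^2\ln R/(2QR)$ as $R\to\infty$. The same law holds for leader following on trees.

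**Key words.** multiagent systems, consensus, measurement noise, error exponents, graph cuts, leader following

**AMS subject classifications.** 93E03, 93E15, 60F10, 68R10

## 1. Introduction.

In many multiagent systems, the state of an agent is both the quantity to be coordinated and the only signal its neighbors receive. Under measurement noise these roles conflict. An agent must move to be heard, but it must stop moving to converge.

Huang and Manton [7] showed that averaging with a decreasing step size achieves mean square consensus on connected undirected graphs and on strongly connected circulant digraphs. For the latter they bounded the distance from the limit to the initial average [7, Proposition 18], and they also treated leader following. With suitable step sizes, such algorithms have asymptotically normal errors on the scale $t^{-1/2}$ [6, 10]. Mean square error of order $1/t$ is the best obtainable by designing the gains [3]. At the other extreme, the introduction of [7] dismisses the protocol that sends every state to a fixed constant, which converges at once but ignores the data. We ask how fast a protocol can be if its limit must retain a prescribed accuracy.

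Coding schemes and information-theoretic bounds for averaging over noisy links are available; see, e.g., [11, 12]. There the transmitted signal is separate from the estimate and need not converge. Exact consensus exponents governed by cuts were found in [1] for random links with noiseless values. For a single Gaussian channel with noisy feedback and expected power constraints, Kim, Lapidoth, and Weissman [8] gave finite upper and lower bounds on the error exponent. We borrow from that line of work the use of rare retransmissions of large amplitude.

The closest converse argument that we know is due to Brandl [2], following Harel, Mossel, Strack, and Tamuz [4]. It concerns agents who learn an external state from private signals and exactly observed actions. Fast learners must be so reluctant to leave a unanimous history that a wrong unanimity can persist, and this bounds the learning rate under all strategies. We adapt this idea to real-valued states measured in noise. The additional steps are to splice two executions along a cut and to compute the cost of keeping their disagreement unnoticed.

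For Gaussian noise and protocols without shared randomness, this gives the exact trade-off between rate and accuracy on every strongly connected digraph (Theorem 9). Any positive tolerance permits exponential convergence, and the optimal exponent is proportional to the square of the tolerance. The optimal protocol makes rare large excursions. For binary consensus on a tree of large radius $R$, we show that forbidding these excursions reduces the exponent to order $(\ln R)/R$, and we find the leading constant (Theorem 14). For comparison, a bit can be relayed over two binary symmetric channels with no loss of exponent when the relay's output is not judged as an estimate [9]. To our knowledge, neither of our two rates was previously known.

Section 2 sets up the problem, and section 3 proves the lower bound on the error. Section 4 gives the matching protocol. Section 5 treats confined states and leader following, and section 6 lists remaining questions.

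## 2. Formulation of the rate problem.

Let $G=(\mathcal N,\mathcal E)$ be a digraph without loops on $\mathcal N=\{1,\dots,n\}$, $n\ge2$. The neighbors of $i$ form the set $\mathcal N_i=\{k:(k,i)\in\mathcal E\}$. An undirected edge counts as two directed edges. Agent $i$ has state $x_t^i\in\mathbb R$ and, as in [7], measures
$$y_t^{ik}=x_t^k+w_t^{ik},\qquad k\in\mathcal N_i,\quad t\ge0. \tag{1}$$
Its private data $\zeta^i$ consist of $x_0^i$ and an independent seed, uniform on $[0,1]$. The following assumption holds throughout.

(A1) The noises are i.i.d. $N(0,Q)$ with $Q>0$. The variables $\zeta^1,\dots,\zeta^n$ are independent of each other and of the noises.

Any deterministic $x_0$ is allowed by (A1). Write $H_t^i=(\zeta^i,\ y_s^{ik}:s<t,\ k\in\mathcal N_i)$ and $H_t=(H_t^1,\dots,H_t^n)$. A *protocol* is a family of Borel rules
$$x_t^i=F_t^i(H_t^i),\qquad t\ge1, \tag{2}$$
which may depend on $G$ and $Q$.

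DEFINITION 1 (rate). *Mean square consensus holds if all states have finite second moments and $D_t=\max_iE|x_t^i-x^*|^2\to0$ for some random variable $x^*$. Its rate is*
$$r=\liminf_{t\to\infty}\,-t^{-1}\ln D_t\in[0,\infty].$$

DEFINITION 2 (accuracy). *A protocol is $\varepsilon$-accurate if, for every deterministic $x_0\in\mathbb R^n$, it achieves mean square consensus with $E|x^*-\operatorname{ave}(x_0)|^2\le\varepsilon^2$. Let $C(G,\varepsilon)$ be the supremum of $\inf_{x_0}r$ over these protocols.*

A *cut* is a nonempty proper subset $S\subset\mathcal N$. Let $k_i(S)$ be the number of neighbors of $i$ on the side of the cut opposite to $i$, and put
$$\Phi(\lambda)=\min_S\sum_{i=1}^n\left(\sqrt{k_i(S)}-\lambda\right)_+^2,\qquad\lambda\ge0.$$
Since $\Phi$ is continuous and nonincreasing, there is a unique $\rho=\rho(G)\ge0$ with
$$\Phi(\rho)=\rho^2. \tag{3}$$

EXAMPLE 3. Two agents hold constant values that are either equal or $\Delta$ apart. After $t$ measurements, each raises an alarm if the measured gap averages more than $\lambda\Delta$ in modulus, where $0<\lambda<1$. In units of $\Delta^2/(2Q)$, a false alarm has exponent $\lambda^2$, and a disagreement missed by both agents has exponent $2(1-\lambda)^2$. This is the Gaussian form of Hoeffding's trade-off [5]. Equation (3) balances the two exponents and gives $\rho=2-\sqrt2$.

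By rescaling the states, we take $Q=1$ in all proofs and constructions before section 5.2.

## 3. Lower bounds on the error.

### 3.1. Change of measure.

Fix a time $T$ and a law $\mu$ for $H_T$. For $s\ge T$, let $m_s=(m_s^{ik})$ be a Borel function of $H_s$. Denote by $P_{\mu,m}$ the law under which $H_T\sim\mu$ and, given $H_s$, the measurement vector $y_s$ is $N(m_s,I)$. States are always computed by (2). The true law $P$ has means $m_s^{ik}=x_s^k$. We need a standard comparison.

LEMMA 4. *If an event $A$ is determined by $H_t$ and $\sum_{s=T}^{t-1}|m_s-m'_s|^2\le2K$ on $A$, then*
$$\sqrt{-\ln P_{\mu,m}(A)}\le\sqrt{-\ln P_{\mu,m'}(A)}+\sqrt K .$$

*Proof.* The proof is given in the appendix. ∎

Define
$$\tau_i=\inf\{t>T:|x_t^i-x_{t-1}^i|>t^{-2}\}.$$
If $T\ge2/\delta$ and $|x_T^i-a|\le\delta/2$, then
$$|x_s^i-a|\le\delta\qquad\text{for }T\le s<\tau_i. \tag{4}$$
The next lemma turns fast convergence of the network into a property of one agent in isolation.

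LEMMA 5. *Suppose mean square consensus holds with rate $r>c>0$, and let $a$ be in the support of $x^*$. For every sufficiently small $\delta>0$ and all sufficiently large $T$, there are laws $\mu_i^a$ for $H_T^i$ such that:*

(i) *$\mu_i^a$ is absolutely continuous with respect to the true law of $H_T^i$, and $|x_T^i-a|\le\delta/2$ holds $\mu_i^a$-a.s.*

(ii) *If $H_T^i\sim\mu_i^a$ and all later measurements of agent $i$ are i.i.d. $N(a,1)$, independent of $H_T^i$, then $\Pr(\tau_i=t)\le e^{-ct}$ for all $t>T$.*

*Proof.* Choose $c<c_2<c_1<r$, and take $n\delta\le\sqrt{c_1}-\sqrt{c_2}$. Let
$$A_T=\{\max_j|x_T^j-a|\le\delta/2\},\qquad\tau=\min_j\tau_j.$$
Since $a$ is in the support, $\liminf_TP(A_T)>0$. Markov's inequality gives $P(\tau=t)\le2nt^4(D_t+D_{t-1})$. Thus, for large $T$,
$$P(\tau=t\mid A_T)\le e^{-c_1t},\qquad t>T.$$

Let $P^a$ give $H_T$ its true conditional law given $A_T$, and make all later measurements i.i.d. $N(a,1)$. On $A_T\cap\{\tau=t\}$, the true means at times $T,\dots,t-1$ are within $\delta$ of $a$, by (4). Lemma 4 with $K=n^2\delta^2t$ yields $P^a(\tau=t)\le e^{-c_2t}$. For large $T$, the event $\Omega_i=\{\tau_j=\infty\text{ for all }j\ne i\}$ therefore satisfies $P^a(\Omega_i)\ge1/2$.

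Let $\mu_i^a$ be the law of $H_T^i$ under $P^a(\cdot\mid\Omega_i)$. Then (i) holds. Under $P^a$, the later measurements of agent $i$ are independent of the pair $(H_T^i,1_{\Omega_i})$. Hence the probability in (ii) equals
$$P^a(\tau_i=t\mid\Omega_i)\le2P^a(\tau=t)\le2e^{-c_2t}\le e^{-ct}$$
for large $T$. ∎

### 3.2. Splicing two executions.

We now start the two sides of a cut from histories that lead to different limits.

PROPOSITION 6. *Suppose mean square consensus holds with rate $r>c>0$, and let $a\ne b$ be in the support of $x^*$. Fix a cut $S$, and put $v_i=a$ for $i\in S$ and $v_i=b$ otherwise. For every sufficiently small $\delta>0$, there exist $T$ and a law $\mu$ for $H_T$ with the following properties.*

(i) *Under every $P_{\mu,m}$, almost surely $|x_s^i-v_i|\le\delta$ for $T\le s<\tau_i$.*

(ii) *Under every $P_{\mu,m}$, the event*
$$U=\bigcup_i\bigcup_{t>T}\Big\{\tau_i=t,\ \sum_{s=T}^{t-1}\sum_{k\in\mathcal N_i}|m_s^{ik}-v_i|^2\le2ct\Big\}$$
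*has probability at most $1/4$.*

(iii) *Suppose that for each large $t$ there are means $m$, possibly depending on $t$, and an event $A_t$ determined by $H_t$, such that $P_{\mu,m}(A_t)\ge3/4$ and, on $A_t$,*
$$\max_{i,j}|x_t^i-x_t^j|\ge\frac{|a-b|}2,\qquad\sum_{s=T}^{t-1}\sum_{(k,i)\in\mathcal E}|m_s^{ik}-x_s^k|^2\le2K_t.$$
*Then $r\le\liminf_tK_t/t$.*

*Proof.* Apply Lemma 5 to both $a$ and $b$ with some $c'\in(c,r)$, and set $\mu=\bigotimes_i\mu_i^{v_i}$. Part (i) follows from (4).

For (ii), fix $i$ and $t$, and let $m'$ be obtained from $m$ by replacing all means of agent $i$ by $v_i$. Lemma 5(ii) gives $P_{\mu,m'}(\tau_i=t)\le e^{-c't}$. By Lemma 4, the event indexed by $(i,t)$ in $U$ has $P_{\mu,m}$-probability at most $\exp\{-(\sqrt{c'}-\sqrt c)^2t\}$. These bounds sum to at most $1/4$ when $T$ is large.

For (iii), let $\Lambda_i$ be the product of the law of $\zeta^i$ and Lebesgue measure on the measurements of agent $i$ before time $T$. By (A1), the true law of $H_T$ has a strictly positive density with respect to $\bigotimes_i\Lambda_i$. Since $\mu_i^{v_i}\ll\Lambda_i$, the law $\mu$ has a density $f$ with respect to the true law of $H_T$.

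Choose $M$ with $\mu(f>M)\le1/4$, and let $A_t'=A_t\cap\{f\le M\}$. Then $P_{\mu,m}(A'_t)\ge1/2$. Comparing $m$ with the true means by Lemma 4, and then using $f\le M$, we get
$$P(A'_t)\ge M^{-1}\exp\{-(\sqrt{\ln2}+\sqrt{K_t})^2\}.$$
On $A_t'$, some state is at least $|a-b|/4$ away from $x^*$. Hence $nD_t\ge|a-b|^2P(A'_t)/16$, which proves (iii). ∎

THEOREM 7. *Assume* (A1). *If a protocol on any digraph achieves mean square consensus, and $a\ne b$ are in the support of $x^*$, then*
$$r\le\frac{\rho(G)^2|a-b|^2}{2Q}. \tag{5}$$

*Proof.* Put $\Delta=|a-b|$. If (5) fails, choose $\lambda>\rho$ with $c=\lambda^2\Delta^2/2<r$. Apply Proposition 6, with $\delta\le\Delta/4$, to a cut attaining $\Phi(\lambda)$.

The vector $d^i=(v_k-v_i)_{k\in\mathcal N_i}$ has length $\Delta\sqrt{k_i(S)}$. Let $u^i$ be its projection onto the ball of radius $\lambda\Delta$ about the origin, and take $m_s^{ik}=v_i+u^{ik}$. Since $|u^i|^2\le2c$, we have $\tau_i=\infty$ for all $i$ outside $U$. So the event
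$$A_t=\{|x_s^i-v_i|\le\delta\text{ for all }i\text{ and }T\le s\le t\}$$
has $P_{\mu,m}$-probability at least $3/4$. On $A_t$, the distance between $m_s$ and the vector of true means is at most
$$\Big(\sum_i|u^i-d^i|^2\Big)^{1/2}+n\delta=\Delta\sqrt{\Phi(\lambda)}+n\delta\le\Delta\rho+n\delta.$$
Proposition 6(iii) gives $r\le(\Delta\rho+n\delta)^2/2$. Letting $\delta\to0$ yields a contradiction. ∎

*Remark.* Under (A1), a protocol can converge faster than every exponential only if its limit is a constant. A positive rate forces the support of the limit to be uniformly discrete.

## 4. The optimal rate on strongly connected digraphs.

In this section we add the following assumption.

(A2) The digraph $G$ is strongly connected.

### 4.1. A protocol with rare alarms.

Fix $\Delta>0$ and $M_0\ge1$, and let $[z]$ denote a nearest point to $z$ in $\Delta\mathbb Z$. Choose one spanning tree directed towards node 1 and another directed away from it. Let $p(i)\in\mathcal N_i$ be the parent of $i$ in the second tree.

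At times $1,\dots,n-1$, the nodes other than 1 take turns, with children preceding parents in the first tree. Each node $i$ forms the sum $b^i$ of $x_0^i$ and $M_0^{-1}$ times the measurements of its children during their turns. It displays the state $M_0b^i$ in its own turn and $0$ otherwise. Thus $b^1$ equals $\sum_ix_0^i$ plus an $N(0,(n-1)/M_0^2)$ error.

Each agent keeps a register $z^i\in\Delta\mathbb Z$. Node 1 sets $z^1=[b^1/n]$ permanently, and the other registers start at $0$. The limit will be $x^*=z^1$, so that
$$\big(E|x^*-\operatorname{ave}(x_0)|^2\big)^{1/2}\le\Delta/2+1/M_0. \tag{6}$$

The remaining time is divided into rounds. Round $m\ge1$ has $m$ listening slots, then $n$ alarm slots, then $n$ copying slots. Its *window* consists of rounds $j_m,\dots,m$, where $j_m=\lceil\sqrt m\rceil$, and contains $L_m=(1+o(1))m^2/2$ listening slots. No agent is *alert* at the start of a round. An agent's state equals its register except as specified below.

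(a) After listening, agent $i$ computes the average $g_m^i$ of the vectors $(y_s^{ik}-x_s^i)_{k\in\mathcal N_i}$ over the listening slots of the window. It *raises an alarm* if $|g_m^i|>\rho\Delta$ and it was not alert in any of rounds $j_m,\dots,m-1$. It is then alert for the rest of the round.

(b) In each alarm slot, every alert agent displays $m^4$. An agent that measures a value above $m^4/2$ becomes alert for the rest of the round.

(c) In each copying slot, every alert agent displays $m^4z^i$. If $i\ne1$, it then replaces $z^i$ by $[y^{i,p(i)}/m^4]$.

PROPOSITION 8. *Under* (A1)–(A2), *for every deterministic $x_0$ this protocol achieves mean square consensus with $r\ge\rho^2\Delta^2/(2Q)$. Almost surely, all states equal $x^*$ from some finite time on.*

*Proof.* Put $c=\rho^2\Delta^2/2$, which is positive by (A2).

*Step 1.* Let $W_m$ be the largest modulus of any noise up to the end of round $m$. A replacement in (c) gives $|z^i|\le|z^{p(i)}|+W_m+\Delta$, whether or not the parent is alert. By induction on depth, all registers through round $m$ are bounded by $C_0(1+W_m)$, where $C_0$ may depend on $x_0$ but not on $m$. Consequently, during round $m$,
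$$|x_t^i-x^*|\le C_1m^4(1+W_m). \tag{7}$$

Let $\Gamma_m=\{W_m\le m^{3/2}\}$, so that $P(\Gamma_m^c)=O(m^2e^{-m^3/2})$. Every round $l\in[j_{m-1},m]$ has amplitude $l^4\ge(m-1)^2$. For large $m$, all decisions in (b) and roundings in (c) in these rounds are therefore correct on $\Gamma_m$. Each such round has one of two outcomes:

- No alarm is raised, nobody is alert, and all states equal the unchanged registers.
- An alarm is raised, everybody becomes alert by (A2), and all registers end equal to $x^*$.

*Step 2.* Let $\Theta_m$ be the event that some state differs from $x^*$ during round $m$. Let $\bar w_m^i$ be the average noise vector of agent $i$ over the listening slots of window $m$. We split $\Theta_m\cap\Gamma_m$ into two cases.

Suppose first that the registers agree at the start of round $m$. Then some agent $i$ raises an alarm in that round. It was not alert in rounds $j_m,\dots,m-1$, so those rounds had no alarms, and the registers agreed throughout the window. Hence $|\bar w_m^i|=|g_m^i|>\rho\Delta$. By the chi-square tail bound, this case has probability at most $e^{-(c-o(1))L_m}$.

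Suppose instead that the registers disagree at the start of round $m$. Then rounds $j_{m-1},\dots,m-1$ had no alarms. The register vector $z$ at the start of round $j_{m-1}$ was nonconstant and did not change during these rounds. With $d^i=(z^k-z^i)_{k\in\mathcal N_i}$, the absence of an alarm in round $m-1$ implies
$$|d^i+\bar w_{m-1}^i|\le\rho\Delta\qquad\text{for every }i. \tag{8}$$
The vectors $\bar w_{m-1}^i$ are independent of each other and of $z$. Projecting the $i$th one on $d^i$, we see that the conditional probability of (8), given $z$, is at most
$$\exp\Big\{-\frac{L_{m-1}}2\sum_i(|d^i|-\rho\Delta)_+^2\Big\}.$$
For the cut $S=\{i:z^i=\max_kz^k\}$ we have $|d^i|\ge\Delta\sqrt{k_i(S)}$. By (3), this probability is at most $e^{-cL_{m-1}}$.

*Step 3.* We have shown that $P(\Theta_m)\le e^{-(c-o(1))m^2/2}$. The Borel–Cantelli lemma gives the almost sure assertion. For $t$ in round $m$, we have $t=(1+o(1))m^2/2$. Every fixed moment of $W_m$ grows at most polynomially in $m$. Thus (7) and Hölder's inequality give $D_t\le e^{o(t)}P(\Theta_m)^{1-1/p}$ for each $p>1$. Letting $p\to\infty$ proves $r\ge c$. ∎

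### 4.2. Rate versus accuracy.

THEOREM 9. *Under* (A1)–(A2), *for every $\varepsilon>0$,*
$$C(G,\varepsilon)=\frac{2\rho(G)^2\varepsilon^2}{Q}.$$

*Proof.* For $\Delta<2\varepsilon$ and large $M_0$, the protocol above is $\varepsilon$-accurate by (6). Proposition 8 and the limit $\Delta\uparrow2\varepsilon$ give one inequality.

Conversely, take an $\varepsilon$-accurate protocol whose rate is at least $r_0$ for every initial vector. Let $a$ be in the support of its limit for some initial vector $\alpha$. For $\eta>0$, let $\beta$ be the initial vector with all entries equal to $a+\varepsilon+\eta$. By accuracy, the support of the limit under $\beta$ contains a point $b$ within $\varepsilon$ of $a+\varepsilon+\eta$. Thus $\eta\le b-a\le2\varepsilon+\eta$.

Now choose the $x_0^i$ independently and uniformly from $\{\alpha_i,\beta_i\}$. This law satisfies (A1) and is a finite mixture of deterministic initial vectors. Its rate is at least $r_0$, and both $a$ and $b$ are in the support of its limit. Theorem 7 gives $r_0\le\rho^2(2\varepsilon+\eta)^2/(2Q)$. Let $\eta\to0$. ∎

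The next result describes the dependence on the graph. Let $\nu(S)=\sum_ik_i(S)$ be the number of directed edges crossing $S$ in either direction.

PROPOSITION 10. *Assume* (A2).

(i) *With $\kappa=\min_S\max_ik_i(S)$, we have $\kappa/4\le\rho^2\le\kappa$.*

(ii) *If $\nu_*=\min_S\nu(S)$ is attained by a cut with all $k_i(S)\le1$, then $\rho=\sqrt{\nu_*}/(1+\sqrt{\nu_*})$.*

*Proof.* Part (i) follows from $\Phi(\lambda)\ge(\sqrt\kappa-\lambda)_+^2$ and $\Phi(\sqrt\kappa)=0$. For (ii), note that $(\sqrt k-\lambda)_+^2\ge k(1-\lambda)_+^2$ for integers $k\ge0$, with equality if $k\le1$. Hence $\Phi(\lambda)=\nu_*(1-\lambda)_+^2$. ∎

Every undirected tree and every directed ring therefore has $C(G,\varepsilon)=(12-8\sqrt2)\varepsilon^2/Q$. Every undirected ring with $n\ge4$ has $C(G,\varepsilon)=8\varepsilon^2/(9Q)$. The complete graph has $\kappa=\lceil n/2\rceil$, so its rate grows linearly in $n$.

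Two cliques of size $n/2$ joined by a perfect matching have edge connectivity $n/2$, but $\kappa=1$, so their rate stays bounded. There the evidence of disagreement is spread too thinly for any one agent to act on it.

## 5. Confined states and leader following.

We now measure what is lost when large excursions are forbidden.

DEFINITION 11. *A confined binary protocol achieves mean square consensus from every $x_0\in\{0,B\}^n$, keeps all states in $[0,B]$ almost surely, and has $x^*=x_0^1$ whenever the initial states are all equal. Let $C_{\rm conf}(G,B)$ be the supremum of $\min_{x_0}r$ over these protocols.*

### 5.1. The delay caused by confinement.

Given a cut $S$, let $\operatorname{dist}(i)\in\{1,2,\dots,\infty\}$ be the length of a shortest path to $i$ from the opposite side. Proposition 6(ii) says that an agent needs evidence proportional to the elapsed time before it can move. With bounded signals, each hop therefore multiplies the elapsed time by a constant factor.

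THEOREM 12. *Assume* (A1). *Suppose a protocol achieves mean square consensus with all states almost surely in a fixed interval of length $B$, and the support of $x^*$ contains two points at distance $\Delta>0$. Let $S$ be a cut each side of which contains a node with $\operatorname{dist}\ge R$, where $R\ge2$ is an integer. Suppose every node $i$ has at most $d$ neighbors $k$ with $\operatorname{dist}(k)<\operatorname{dist}(i)$, where $d\ge1$. Then*
$$r\le\frac{\nu(S)\Delta^2}{2Q}\exp\Big\{-\frac{2Qr(R-1)}{dB^2}\Big\}. \tag{9}$$

*Proof.* By Theorem 7, $r$ is finite, and we may assume $r>0$. Choose $0<c_0<c<r$, and apply Proposition 6 with $\delta\le\Delta/4$ and $n\delta^2+2c_0\le2c$. Its proof shows that each $P_{\mu,m}$ is absolutely continuous with respect to $P$ on finite histories. So the range constraint also holds under $P_{\mu,m}$.

Put $\gamma=2c_0/(dB^2)$, $q=e^{-\gamma}$, and $h_i=\min\{R,\operatorname{dist}(i)\}$. For large $t$, set
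$$t_h=\lceil q^{R-h}t\rceil>T,\qquad1\le h\le R.$$
Take $m_s^{ik}=v_i$ if $(k,i)$ crosses the cut and $s<t_1$. Take $m_s^{ik}=x_s^k$ in all other cases.

We claim that, almost surely outside $U$, we have $\tau_i>t_{h_i}$ for every $i$. Suppose some agents violate this, and choose such an $i$ with the smallest value $\sigma=\tau_i$. By minimality and Proposition 6(i), every $k$ satisfies
$$|x_s^k-v_k|\le\delta\qquad\text{for }T\le s\le\min\{\sigma-1,t_{h_k}\}.$$
If $h_i=1$, then $|m_s^{ik}-v_i|\le\delta$ for all $k\in\mathcal N_i$ and $T\le s<\sigma$.

If $h_i=h\ge2$, all neighbors of $i$ are on its own side and have $h_k\ge h-1$. The same bound then holds except for at most $d$ neighbors at times $t_{h-1}<s<\sigma$, where the bound is $B$. Since $\sigma-1\le q^{R-h}t$, we have $t_{h-1}\ge q(\sigma-1)$. There are thus at most $(1-q)\sigma\le\gamma\sigma$ such times. In either case,
$$\sum_{s=T}^{\sigma-1}\sum_{k\in\mathcal N_i}|m_s^{ik}-v_i|^2\le(n\delta^2+dB^2\gamma)\sigma\le2c\sigma.$$
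Hence $U$ occurs, which proves the claim.

Let $A_t$ be the event that $|x_s^i-v_i|\le\delta$ for all $i$ and $T\le s\le t_{h_i}$. It has $P_{\mu,m}$-probability at least $3/4$. Since $t_R=t$, two states at time $t$ differ by at least $\Delta/2$ on $A_t$. Proposition 6(iii) applies with $K_t=\nu(S)(\Delta+\delta)^2t_1/2$ and gives
$$r\le\nu(S)(\Delta+\delta)^2q^{R-1}/2.$$
Let $\delta\to0$ and then $c_0\uparrow r$. ∎

### 5.2. A matching protocol on trees.

Suppose $G$ contains a spanning tree of depth at most $R$, directed away from its root. In this subsection we scale the states to $[0,1]$, so the noise variance is $Q/B^2$. The root holds its initial bit forever, and every other node listens only to its parent.

Fix $\eta\in(0,1/20)$, and put
$$\theta=(1-\eta)^4\frac{\ln R}{R}.$$
We take $R$ large enough that $\theta\le\eta/4$. Divide time into blocks of $\ell$ slots.

Consider a path from the root, with nodes labelled by depth. Node $j$ displays a bit $f_j(s)$ during block $s+j$, for each step $s\ge1$, and keeps its initial state before that. Its average measurement in block $s+j-1$ is
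$$g_j(s)=f_{j-1}(s)+e_j(s),$$
where the $e_j(s)$ are i.i.d. $N(0,Q/(\ell B^2))$.

Let $I_s$ be the set of integers in $((1-\eta)s,s]$, so that $|I_s|\ge\eta s$. Node $j\ge1$ is *locked at* $b\in\{0,1\}$ at step $s$ if
$$\sum_{u\in I_s}(g_j(u)-b)^2<\theta s.$$
It cannot be locked at both bits, because $g^2+(g-1)^2\ge1/2$. If it is locked at $b$, it sets $f_j(s)=b$. Otherwise it takes $f_j(s)$ to be a bit nearest to $g_j(s)$.

LEMMA 13. *Let $R\ge R_0(\eta)$ and $t\ge t_0(R,\eta)$. If, along a path from the root with at most $R$ edges,*
$$\sum_j\sum_{s=1}^te_j(s)^2<(1-10\eta)\theta t, \tag{10}$$
*then $f_j(t)$ equals the root's bit for every node $j$ on the path.*

*Proof.* The proof is given in the appendix. ∎

THEOREM 14. *Assume* (A1), *and let $G$ be either*

(i) *an undirected tree of radius $R$, or*

(ii) *an undirected tree of followers together with a leader that measures nobody and is measured by exactly one follower, where $R$ is the largest distance from the leader.*

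*Then, as $R\to\infty$, uniformly over these graphs,*
$$C_{\rm conf}(G,B)=(1+o(1))\frac{B^2}{2Q}\,\frac{\ln R}{R}.$$

*Proof.* Start a confined binary protocol from the uniform law on $\{0,B\}^n$. The support of its limit contains $0$ and $B$, and its rate $r$ is at least the minimum rate over deterministic initial vectors.

In case (i), cut a middle edge of a longest path. A tree of diameter $D$ has radius $\lceil D/2\rceil$, so both ends of that path have $\operatorname{dist}\ge R$. In case (ii), let $S$ consist of the leader, whose $\operatorname{dist}$ is infinite. In both cases, $d=1$ and $\nu(S)\le2$. With $\omega=2Qr/B^2$, inequality (9) gives $\omega\le2e^{-\omega(R-1)}$. Hence
$$C_{\rm conf}(G,B)\le\frac{B^2}{2Q}\,\frac{\ln(2R)}{R-1}.$$

For the reverse bound, use the protocol above, rooted at a center of the tree or at the leader. Let $X$ be $\ell B^2/Q$ times the left side of (10). It is chi-square with at most $Rt$ degrees of freedom, so $Ee^{(1-\eta)X/2}\le\eta^{-Rt/2}$. Step $t$ is displayed at times $\ell t+O(1)$. Markov's inequality and Lemma 13 give
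$$r\ge(1-\eta)(1-10\eta)\frac{\theta B^2}{2Q}-\frac{R\ln(1/\eta)}{2\ell}.$$
Taking the supremum over $\ell$, we obtain
$$C_{\rm conf}(G,B)\ge(1-\eta)^5(1-10\eta)\frac{B^2}{2Q}\,\frac{\ln R}{R}$$
for $R\ge R_0(\eta)$. Since $\eta$ can be arbitrarily small, the theorem follows. ∎

*Remark.* Inequality (9) also shows that large excursions are necessary in section 4. On a tree of radius $R$, suppose the limit has two support points $\Delta$ apart and the rate is a fixed positive multiple of $\Delta^2/Q$. Then any interval containing the states has length at least of order $\Delta\sqrt R$.

## 6. Concluding remarks.

For the measurement model of [7] with Gaussian noise, we found the optimal exponential rate at each positive accuracy on every strongly connected digraph. We also found the asymptotically optimal rate of confined binary consensus on trees. The lower bounds on the error cover all causal protocols without shared randomness. The matching protocols use memory and knowledge of the graph, and we have not optimized their transients or prefactors. We leave open the exact rates for non-Gaussian noise and the exact confined rate on a fixed graph.

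## Appendix.

*Proof of Lemma 4.* Put $u_s=m'_s-m_s$, and define
$$Z_p=\exp\sum_{s=T}^{t-1}\Big(p\langle u_s,y_s-m_s\rangle-\frac{p^2}2|u_s|^2\Big).$$
By successive conditioning, $Z_p$ has mean one under $P_{\mu,m}$. Moreover, $Z_1$ is the density of $P_{\mu,m'}$ with respect to $P_{\mu,m}$ on $\sigma(H_t)$. For $p>1$ we have $Z_1^p\le Z_pe^{p(p-1)K}$ on $A$. Hölder's inequality gives
$$P_{\mu,m'}(A)\le P_{\mu,m}(A)^{1-1/p}e^{(p-1)K}.$$
Write $P_{\mu,m}(A)=e^{-I}$. If $0<K<I<\infty$, the choice $p=\sqrt{I/K}$ makes the right side $e^{-(\sqrt I-\sqrt K)^2}$. The cases $I\le K$, $K=0$, and $I=\infty$ are immediate. ∎

*Proof of Lemma 13.* By symmetry, let the root's bit be $0$.

*Step 1.* We show that no node is locked at $1$ during $[t/4,t]$. Call a step $s\le t$ *bad* if $|e_j(s)|>\eta$ for some $j$. Call all other steps, including those after $t$, *good*. By (10), the number $N$ of bad steps is at most $\theta t/\eta^2$.

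Put $\beta=\theta/(1-\eta)^3$ and $s_0=\lceil2\theta t/\eta^3\rceil$. Let $s_j$ be the least integer such that $(s_{j-1},s_j]$ contains at least $\beta s_{j-1}$ good steps. If this interval contains $N_j$ bad steps, then $s_j\le(1+\beta)s_{j-1}+1+N_j$. Therefore
$$s_R\le e^{\beta R}(s_0+R+N)\le R^{1-\eta}\big(3\theta t/\eta^3+R+1\big)\le t/4$$
for large $R$ and then large $t$, because $R^{1-\eta}\theta\to0$.

We prove by induction that node $j$ is not locked at $1$ at any $s\in[s_j,t]$. Assume this for the preceding nodes. At a good step $u\in[s_{j-1},t]$, each preceding node other than the root is, in turn, either locked at $0$ or rounds a number of modulus at most $\eta$. Hence $f_{j-1}(u)=0$ and $(g_j(u)-1)^2\ge(1-\eta)^2$.

If $(1-\eta)s\le s_{j-1}$, then $I_s$ contains all steps in $(s_{j-1},s_j]$, and
$$\sum_{u\in I_s}(g_j(u)-1)^2\ge(1-\eta)^2\beta s_{j-1}\ge\theta s.$$
Otherwise $I_s\subset[s_{j-1},t]$. Since $s\ge s_0\ge2N/\eta$, this window contains at least $\eta s/2$ good steps. The sum is then at least $(1-\eta)^2\eta s/2\ge\theta s$. This completes the induction.

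*Step 2.* Call $s\in[t/4,t]$ *active* if $f_j(s)=1$ for some $j$. At an active step, let $k$ be the first node with $f_k(s)=1$. By Step 1 it is not locked, so
$$g_k(s)=e_k(s)\ge\tfrac12,\qquad\sum_{u\in I_s}g_k(u)^2\ge\theta s. \tag{A.1}$$
Put $V(u)=\sum_je_j(u)^2$. For every $j$ and every $u\in[t/4,t]$,
$$g_j(u)^2\le5V(u). \tag{A.2}$$
This is clear if $f_{j-1}(u)=0$. Otherwise (A.1) gives $k<j$ with $e_k(u)\ge1/2$, and then $|g_j(u)|\le2e_k(u)+|e_j(u)|\le\sqrt{5V(u)}$.

Suppose $t$ is active. Split $((1-10\eta)t,t]$ into consecutive left-open intervals $J_1,\dots,J_{10}$ of length $\eta t$. The windows of all steps in these intervals lie in $[t/4,t]$.

If every $J_l$ contains an active step, choose one from each of $J_2,J_4,\dots,J_{10}$. Their five windows are disjoint. By (A.1) and (A.2), the sum of $V$ over each window is at least $(1-10\eta)\theta t/5$, contradicting (10).

If some $J_l$ contains no active step, let $s\le t$ be the first active step after it. Then $s$ is the only active step in $I_s$. For the node $k$ in (A.1), we thus have $g_k(u)=e_k(u)$ throughout $I_s$. Hence $\sum_{u\in I_s}V(u)\ge\theta s>(1-10\eta)\theta t$, again contradicting (10). So $t$ is not active. ∎
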